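# The Average Authentication Region of Gaussian MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Authentication over a noisy channel trades message rate and key rate against the exponent of the average probability of forgery. We determine this trade-off exactly for Gaussian channels with any number of antennas. The main, eavesdropping and forging links have arbitrary known gain matrices. One message of positive rate is sent, the receiver's noise is the same under attack, and the adversary's power is unrestricted. The region is single-letter and convex, and a strong converse holds. The key saved by the eavesdropper's noise is governed by a relative-entropy deficiency, which measures how well the adversary can imitate the receiver's observation from his own. It can be strictly smaller than the secrecy capacity. Receive directions that the adversary cannot reach add a further term to the exponent at no cost in key. The proof also shows that the deficiency of two Gaussian channels under a Gaussian input is attained by a linear map and is the value of a convex program.

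## I. Introduction

A wireless receiver must decide both what was sent and who sent it. For noiseless links, Gilbert, MacWilliams and Sloane [1] and Simmons [2] showed that a key of rate $\kappa$ gives a forgery exponent of at most $\kappa/2$. Maurer [3] derived bounds of this kind from hypothesis testing. Lai, El Gamal and Poor [4] found that noise at the adversary can remove the factor of two when the key is short.

For keys of positive rate, Gungor and Koksal [5] gave achievable exponents in a model where the adversary's link to the receiver may also be noisy. Perazzone, Graves, Yu and Blum [6] posed the problem of finding all achievable triples of message rate $r$, average forgery exponent $\alpha$ and key rate $\kappa$. They proved an inner bound for a noiseless forging link, improved it in [7], and left the converse open. In [8] they obtained an exact region for a weaker metric that disregards the adversary's atypical observations. Keyless authentication has been studied by Tu and Lai [9], and for Gaussian channel estimates by Ferrante et al. [10], who also use an attack that minimizes a divergence.

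The average metric is difficult because rare noise patterns at the adversary dominate it, and the dangerous patterns depend on the code. With several antennas there is a second difficulty, since neither receiver need be better than the other in every direction. For secrecy, this second difficulty was overcome in [11]–[13].

This paper solves the problem of [6], under its original metric, for Gaussian multiple-input multiple-output (MIMO) channels. There are three contributions.

First, we find the exact region for arbitrary main, eavesdropping and forging matrices, with a strong converse (Theorem 5). No degradedness or rank condition is imposed. The region for a noiseless forging link is a special case.

Second, we show that the adversary's likelihood factors as a weighted geometric mean of Gaussian densities conditioned on nested parts of the input (Theorem 3). A code layered in the same order controls all rare noise patterns through one application of Hölder's inequality (Theorem 4).

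Third, the factorization computes the Gaussian deficiency exactly, which answers a question of Venkatesh and Schamberg [18].

The results concern a single message and fixed, known matrices. They do not cover finite alphabets, key reuse, or an adversary with too little power to reproduce the sender's signal in the directions he can reach.

## II. Notation, Model, and Metrics

### A. Notation

Logarithms are natural and $|a|^+=\max(a,0)$. The positive semidefinite order is $\succeq$, and $G^{\dagger}$ is the pseudoinverse of $G$. A superscript $n$ denotes a sequence or a product channel. The empirical covariance of $x^n$ is $\hat\Sigma(x^n)=n^{-1}\sum_\ell x_\ell x_\ell^{\mathsf T}$. The channel $q$ followed by the channel $g$ is written $gq$. For channels $t$ and $s$,
$$\mathsf D(t\|s|\Sigma):=\mathbb E\,\mathsf D\big(t(\cdot|X)\,\|\,s(\cdot|X)\big),\qquad X\sim\mathcal N(0,\Sigma).$$
All vectors are real. Complex channels are included by doubling the dimensions.

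### B. Model

We use the adversarial substitution channel of [6] with Gaussian links. Alice and Bob share a key $K$, uniform on $\mathcal K$. Alice has an independent message $M$, uniform on $\mathcal M$. The adversary, Gríma, knows the code. The memoryless links from Alice to Bob, from Alice to Gríma, and from Gríma to Bob are
$$t(\cdot|x)=\mathcal N(Ax,I),\qquad q(\cdot|x)=\mathcal N(Bx,I),\qquad \tilde t(\cdot|\tilde x)=\mathcal N(G\tilde x,I),\tag{1}$$
where $x\in\mathbb R^d$ and $A,B,G$ are arbitrary.

Every transmitted word must satisfy $\hat\Sigma(x^n)\in\mathcal S$. Here $\mathcal S$ is a compact convex set of positive semidefinite matrices with nonempty interior in the symmetric matrices. Total and per-antenna power constraints have this form.

Without an attack, Bob receives $Y^n$ through $t$. In an attack, Gríma observes all of $Z^n$ through $q$ and chooses $\tilde X^n$ by a randomized rule $\psi$. Bob then receives the output of $\tilde t$ in place of Alice's signal.

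Rotate Bob's coordinates so that $Y=(Y_\parallel,Y_\perp)$, where $Y_\parallel$ is the component in the range of $G$ and has dimension $d_\parallel$. Let $A_\parallel,A_\perp$ be the corresponding blocks of $A$, and let $t_\parallel(\cdot|x)=\mathcal N(A_\parallel x,I)$. Either block may be empty. Under attack, $Y_\perp^n$ is standard Gaussian noise independent of everything else.

### C. Performance Metrics

**Definition 1.** A *code* consists of a stochastic encoder $f(\cdot|m,k)$ and a stochastic decoder $\varphi(\cdot|y^n,k)$ with output $M^*\in\mathcal M\cup\{!\}$. Its message error and average type I error are
$$\varepsilon:=\Pr(M^*\ne M)\quad\text{without an attack},\tag{2}$$
$$\omega:=\sup_\psi\Pr\big(M^*\notin\{M,!\}\big)\quad\text{under the attack }\psi.\tag{3}$$

**Definition 2.** A triple with $r>0$ and $\alpha,\kappa\ge0$ is *$\epsilon$-achievable* if some sequence of codes, one for each block length $n$, has
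$$\liminf\tfrac1n\log|\mathcal M|\ge r,\quad \limsup\tfrac1n\log|\mathcal K|\le\kappa,\quad \liminf\tfrac1n\log\tfrac1\omega\ge\alpha,\quad\limsup\varepsilon\le\epsilon.$$
The set of these triples is $\mathcal C_A^\epsilon$. The *average authentication region* is $\mathcal C_A^0$.

As in [8], rate zero is excluded because a code with one message cannot be forged.

## III. Background

### A. The Strategies of Simmons and Lai

Simmons' strategy lets the key select a sparse set of valid words. It spends two units of key for each unit of exponent. Lai's strategy hides the key in a wiretap code and spends only one. Combining them, [6] obtains for finite alphabets a region whose simplest case is
$$r+\alpha\le \mathsf I_t(X;Y),\qquad \alpha\le\kappa,\qquad 2\alpha-\kappa\le\min_\nu\Big\{\mathsf D(\nu\|q|p_X)+\big|\mathsf I_t(X;Y)-\mathsf I_\nu(X;Z)\big|^+\Big\}.\tag{4}$$
The channel $\nu$ describes an atypical behavior of Gríma's link. The full bound in [6] also has a prefix channel and one layer of cloud centers. Related expressions occur in Merhav's analysis of random wiretap codes [16].

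### B. The MIMO Wiretap Channel

Under a covariance constraint, the secrecy capacity is half the sum of the positive logarithms of certain generalized eigenvalues [13], [14]. It is achieved by scalar codes with linear precoding and successive cancellation [15]. We use that architecture, together with a version of the channel enhancement of [13]. The precoding basis and the order of the layers come from a new argument.

### C. Deficiency

Le Cam's deficiency measures how far one channel is from being a degraded version of another. Relative-entropy versions appear in [19] and [17]. We need the weighted output deficiency of [17],
$$\delta(\Sigma):=\inf_g\mathsf D(t_\parallel\|gq|\Sigma),\tag{5}$$
where $g$ ranges over all channels from $Z$ to $Y_\parallel$. Venkatesh and Schamberg [18] restricted $g$ to linear Gaussian channels, approximated the restricted problem, and asked whether the deficiency can be computed exactly.

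## IV. Authentication Capacity Region

Besides $\delta$, the region involves
$$\mathsf C(\Sigma)=\tfrac12\log\det(I+A\Sigma A^{\mathsf T}),\quad \mathsf C_\parallel(\Sigma)=\tfrac12\log\det(I+A_\parallel\Sigma A_\parallel^{\mathsf T}),\quad \mathsf F(\Sigma)=\tfrac12\operatorname{tr}(A_\perp\Sigma A_\perp^{\mathsf T}).\tag{6}$$
We call $\mathsf F$ the *fingerprint exponent*. Our first theorem describes $\delta$ in three ways.

**Theorem 3.** Let $\Sigma\succeq0$.

(a) The infimum in (5) is attained by a channel $g(\cdot|z)=\mathcal N(Hz,\Omega)$ with $HH^{\mathsf T}+\Omega\succ0$. It is the value of the convex program
$$\delta(\Sigma)=\min_{P\succ0,\ P\succeq QQ^{\mathsf T}}\tfrac12\Big[\operatorname{tr}P-\log\det P-d_\parallel+\operatorname{tr}\big(P^{-1}(PA_\parallel-QB)\Sigma(PA_\parallel-QB)^{\mathsf T}\big)\Big].\tag{7}$$
In particular, $\delta$ is concave and nondecreasing in $\Sigma$.

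(b) Let $U\sim\mathcal N(0,I_d)$ and $J_t=I+\Sigma^{1/2}A_\parallel^{\mathsf T}A_\parallel\Sigma^{1/2}$. For a channel $\nu(\cdot|u)=\mathcal N(Tu,V)$ to Gríma's output space, with $V\succ0$, put $J_\nu=I+T^{\mathsf T}V^{-1}T$ and $\mathsf D(\nu)=\mathbb E\,\mathsf D(\nu(\cdot|U)\|q(\cdot|\Sigma^{1/2}U))$. Then
$$\delta(\Sigma)=\min_\nu\Big\{\mathsf D(\nu)+\tfrac12\sum_{i=1}^d\big|\log\lambda_i(J_\nu^{-1}J_t)\big|^+\Big\},\tag{8}$$
where $\lambda_i$ denotes the $i$th eigenvalue.

(c) Write $w_j=(u_1,\dots,u_j)$. There are an orthogonal matrix $O$, a probability vector $(p_0,\dots,p_d)$, Gaussian conditional densities $\nu_j(z|w_j)$, and a function $c(u)=c_0+u^{\mathsf T}\Gamma u$ such that
$$q(z|\Sigma^{1/2}Ou)=e^{c(u)}\prod_{j=0}^d\nu_j(z|w_j)^{p_j}\qquad\text{for all }u,z,\tag{9}$$
and, when the input is $X=\Sigma^{1/2}OU$,
$$\mathbb E\,c(U)=\sum_{j=0}^dp_j\,\mathsf I(U;Y_\parallel|W_j)-\delta(\Sigma).\tag{10}$$

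*Proof.* See Appendix A.

For a codebook $\mathcal C$, let $\Lambda(\mathcal C)=\int\max_{x^n\in\mathcal C}q^n(z^n|x^n)\,dz^n$. Its logarithm is the maximal leakage [20] to Gríma. The factorization (9) gives codebooks of full rate whose leakage falls short of that rate by $\delta$.

**Theorem 4.** Let $\Sigma$ be interior to $\mathcal S$, let $\mathcal O\subset\mathcal S$ be a neighborhood of $\Sigma$, and let $\eta>0$. For all large $n$ there is a codebook $\mathcal C$, with all empirical covariances in $\mathcal O$ and maximal error $o(1)$ over $t_\parallel$, such that
$$e^{n(\mathsf C_\parallel(\Sigma)-\eta)}\le|\mathcal C|\le e^{n\mathsf C_\parallel(\Sigma)},\qquad \Lambda(\mathcal C)\le e^{n(\mathsf C_\parallel(\Sigma)-\delta(\Sigma)+\eta)}.\tag{11}$$

*Proof.* See Appendix B.

We can now state the main result.

**Theorem 5.** For all $A,B,G$ and every $\epsilon\in[0,1)$, the region $\mathcal C_A^\epsilon$ is the set of triples with $r>0$ and $\alpha,\kappa\ge0$ that satisfy
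$$\begin{aligned}
r&\le\mathsf C(\Sigma),\\
r+\alpha&\le\mathsf C_\parallel(\Sigma)+\mathsf F(\Sigma),\\
2\alpha-\kappa&\le\delta(\Sigma)+2\mathsf F(\Sigma),\\
\alpha-\kappa&\le\mathsf F(\Sigma)
\end{aligned}\tag{12}$$
for some $\Sigma\in\mathcal S$. The region is unchanged if Gríma may choose $Y_\parallel^n$ directly, with no receiver noise. It is also unchanged if his power is limited to any level at least $\max_{\Sigma\in\mathcal S}\operatorname{tr}\big(G^\dagger A\Sigma(G^\dagger A)^{\mathsf T}\big)$.

*Proof.* Appendix C proves the converse using only attacks within this power limit. Appendix D constructs codes that withstand an adversary who chooses $Y_\parallel^n$.

Every right side in (12) is concave in $\Sigma$, so the region is convex. The best exponent is found by the concave maximization
$$\alpha^*(r,\kappa)=\max_{\Sigma\in\mathcal S:\ \mathsf C(\Sigma)\ge r}\Big[\mathsf F(\Sigma)+\min\Big\{\kappa,\ \frac{\kappa+\delta(\Sigma)}2,\ \mathsf C_\parallel(\Sigma)-r\Big\}\Big].\tag{13}$$
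For fixed $\Sigma$, the first $\delta$ nats of key count fully and further key counts half, until the spare capacity is used up. The fingerprint exponent is added to the result.

Taking $G=I$ gives the Gaussian version of the case studied in [6].

**Corollary 6.** If the forging link is noiseless, the region is the union over $\Sigma\in\mathcal S$ of the triples with
$$r+\alpha\le\mathsf C(\Sigma),\qquad 2\alpha-\kappa\le\min_g\mathsf D(t\|gq|\Sigma),\qquad\alpha\le\kappa.\tag{14}$$

Thus the message and its authentication share the capacity linearly, as anticipated in [6]. For $d=1$, formula (8) shows that (14) is the Gaussian form of (4).

Choosing $\nu$ to be Gríma's actual channel in (8) shows that $\delta(\Sigma)$ is at most the secrecy capacity of $(t_\parallel,q)$ under the covariance constraint $\Sigma$, as given in [14]. The two vanish together, since $\mathsf D(\nu)=0$ only for this choice.

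## V. Examples

### A. Scalar Channels

Let all links be scalar with $G\ne0$. Let $a^2$ and $b^2$ be the signal-to-noise ratios of Bob and Gríma at full power, with $a,b>0$. If $a\le b$, then $\delta=0$ and Simmons' factor of two cannot be improved.

Suppose $a>b$. By Theorem 3(a), $\delta$ is the minimum of
$$\tfrac12\Big[\frac{1+(a-hb)^2}{S}+\log S-1\Big]\quad\text{over } S\ge h^2.$$
The only stationary point, $h=a/b$ and $S=1$, is infeasible. Hence $S=h^2$, and minimizing over $h$ gives
$$\delta=\log h-\frac{b(a-bh)}{2h},\qquad h=\frac{\sqrt{a^2b^2+4(1+a^2)}-ab}{2}.\tag{15}$$

For $a=3$ and $b=1$ we get $h=2$ and $\delta=\log2-\frac14\approx0.443$. The secrecy capacity is $\frac12\log5\approx0.805$, so using it in place of $\delta$ would substantially overstate the key that can be saved. In this example, (9) says that the density $\mathcal N(u,1)$ is proportional, as a function of $z$, to $\mathcal N(0,\frac52)^{5/6}\,\mathcal N(\frac32u,\frac14)^{1/6}$.

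Now give Bob a second antenna, with signal-to-noise ratio $1$, that Gríma cannot reach. Then $\mathsf F=\frac12$. Even at the full capacity $r=\frac12\log11$, the exponent $\frac12+\frac12\log\frac{10}{11}\approx0.452$ is achievable without a key, and no key improves it.

### B. High Power

Suppose $\ker B\subset\ker A_\parallel$, and let $\sigma_i$ be the singular values of $H_0=A_\parallel B^\dagger$. Then
$$\sup_{\Sigma\succeq0}\delta(\Sigma)=\lim_{\rho\to\infty}\delta(\rho I)=\sum_{i:\sigma_i>1}\Big[\log\sigma_i-\tfrac12(1-\sigma_i^{-2})\Big].\tag{16}$$

To see this, use the form (21) of the program. For the upper bound take $H=H_0$, so that $HB=A_\parallel$, and obtain $S$ from $H_0H_0^{\mathsf T}$ by raising all eigenvalues below $1$ to $1$.

For the lower bound, the objective is bounded at the optimizers for $\Sigma=\rho I$. They therefore have a limit point $(H,S)$ with $S\succ0$ and $HB=A_\parallel$. Then $S\succeq HH^{\mathsf T}\succeq HBB^\dagger H^{\mathsf T}=H_0H_0^{\mathsf T}$. The ordered eigenvalues of $S$ thus dominate the $\sigma_i^2$. Since $s^{-1}+\log s-1$ is nonnegative and increases for $s\ge1$, (16) follows.

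If instead $Bv=0\ne A_\parallel v$ for some $v$, then $\delta(\rho vv^{\mathsf T})=\frac12\log(1+\rho\|A_\parallel v\|^2)$. Hence $\delta$ is unbounded exactly when such a direction exists.

## Appendix

### A. Proof of Theorem 3

Absorb $\Sigma^{1/2}$ into $A_\parallel$ and $B$, so that $X\sim\mathcal N(0,I_d)$. With $d_z$ the dimension of $Z$,
$$\mathsf D(\nu)=\tfrac12\big(\|T-B\|_{\mathrm F}^2+\operatorname{tr}V-\log\det V-d_z\big).$$
For a subspace $\mathcal V\subset\mathbb R^d$, let $W$ be the projection of $X$ on $\mathcal V^\perp$, and let the columns of $E$ form a basis of $\mathcal V$. Define
$$\Delta(\nu,\mathcal V):=\mathsf I(X;Y_\parallel|W)-\mathsf I_\nu(X;Z|W)=\tfrac12\log\frac{\det(E^{\mathsf T}J_tE)}{\det(E^{\mathsf T}J_\nu E)}.\tag{17}$$
The ratio does not depend on the basis, and $\Delta(\nu,\{0\})=0$. Put
$$\Phi(\nu):=\mathsf D(\nu)+\max_{\mathcal V}\Delta(\nu,\mathcal V).$$
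The maximum is over a finite union of Grassmannians, which is compact.

#### 1) The maximizing subspaces

Fix $\nu$ and let $L=J_\nu^{-1/2}J_tJ_\nu^{-1/2}$. Choose $E$ so that $\tilde E=J_\nu^{1/2}E$ has orthonormal columns. Then $\Pi=\tilde E\tilde E^{\mathsf T}$ is the orthogonal projection on $J_\nu^{1/2}\mathcal V$, and $\Delta=\frac12\log\det(\tilde E^{\mathsf T}L\tilde E)$.

Let $\tilde E_\perp$ complete $\tilde E$ to an orthogonal matrix. Along $\tilde E+s\tilde E_\perp\Xi$, the derivative of $\Delta$ at $s=0$ is
$$\operatorname{tr}\big((\tilde E^{\mathsf T}L\tilde E)^{-1}\tilde E^{\mathsf T}L\tilde E_\perp\Xi\big).$$
At a maximizer this vanishes for every $\Xi$, so the range of $\Pi$ is invariant under $L$. On an invariant subspace, $2\Delta$ is the sum of the logarithms of the eigenvalues of $L$ in that subspace. Hence $\max_{\mathcal V}\Delta=\frac12\sum_i|\log\lambda_i(L)|^+$, and $\Phi$ is the objective in (8). Moreover, $\mathcal V$ is a maximizer exactly when
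$$\Pi_>\preceq\Pi\preceq\Pi_\ge,\tag{18}$$
where $\Pi_>$ and $\Pi_\ge$ are the spectral projections of $L$ for the eigenvalues $>1$ and $\ge1$.

#### 2) Stationarity

The function $\Phi$ is continuous and $\Phi\ge\mathsf D$. The sublevel sets of $\mathsf D$ are compact subsets of the open set $\{(T,V):V\succ0\}$. Thus $\Phi$ has a minimizer $\nu^*$. Write $\Phi^*=\Phi(\nu^*)$ and $J=J_{\nu^*}$. From now on $L$, $\Pi_>$ and $\Pi_\ge$ refer to $\nu^*$.

Danskin's theorem [23] concerns a maximum of functions over a compact index set, where the functions and their gradients are jointly continuous. It states that each directional derivative of the maximum is the largest directional derivative among the maximizers. It follows that zero lies in the convex hull of the gradients of $\mathsf D+\Delta(\cdot,\mathcal V)$ at $\nu^*$, taken over maximizing $\mathcal V$. Otherwise a hyperplane would separate zero from this compact convex set and give a direction in which $\Phi$ decreases. So there are finitely many maximizers $\mathcal V^{(i)}$ and a probability vector $(\pi_i)$ with
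$$\nabla\mathsf D(\nu^*)+\sum_i\pi_i\nabla\Delta(\nu^*,\mathcal V^{(i)})=0.\tag{19}$$

#### 3) Replacing the maximizers by a chain

The subspaces in (19) need not be nested, whereas the layers of a code must be. By (17), the differential of $\Delta(\cdot,\mathcal V)$ at $\nu^*$ is
$$-\tfrac12\operatorname{tr}\big(E(E^{\mathsf T}JE)^{-1}E^{\mathsf T}\,dJ_\nu\big)=-\tfrac12\operatorname{tr}\big(J^{-1/2}\Pi J^{-1/2}\,dJ_\nu\big).$$
This is linear in $\Pi$. Therefore (19) depends on the mixture only through $\Theta=\sum_i\pi_i\Pi^{(i)}$, which satisfies $\Pi_>\preceq\Theta\preceq\Pi_\ge$.

Let $\theta_1\le\dots\le\theta_d$ be the eigenvalues of $\Theta$, with orthonormal eigenvectors $v_1,\dots,v_d$. Set $\theta_0=0$ and $\theta_{d+1}=1$. For $0\le j\le d$, let $p_j=\theta_{j+1}-\theta_j$, and let $\Pi_j$ project on the span of $v_{j+1},\dots,v_d$. Then $(p_j)$ is a probability vector and $\sum_jp_j\Pi_j=\Theta$.

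Suppose $p_j>0$. Since $\theta_j<1$, the range of $\Pi_j$ contains every vector fixed by $\Theta$, and hence the range of $\Pi_>$. Since $\theta_{j+1}>0$, it lies in the range of $\Theta$, and hence in the range of $\Pi_\ge$. By (18), $\mathcal V_j:=J^{-1/2}\operatorname{range}(\Pi_j)$ is a maximizer whenever $p_j>0$. Also, (19) holds with the weights $p_j$ and the subspaces $\mathcal V_j$.

These subspaces form a chain with $\dim\mathcal V_j=d-j$. Choose an orthogonal matrix $O$ whose last $d-j$ columns span $\mathcal V_j$ for each $j$, and put $U=O^{\mathsf T}X$. Conditioning on the projection of $X$ on $\mathcal V_j^\perp$ is then the same as conditioning on $W_j$.

#### 4) The factorization

Let $\Psi(\nu)=\mathsf D(\nu)-\sum_jp_j\mathsf I_\nu(X;Z|W_j)$. The previous step gives
$$\nabla\Psi(\nu^*)=0,\qquad\Phi^*=\Psi(\nu^*)+\sum_jp_j\mathsf I(X;Y_\parallel|W_j).$$
Let $\nu_j$ and $\nu_j^*$ be the conditional densities of $Z$ given $W_j$ under $\nu$ and $\nu^*$. Define
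$$\xi(x,z)=\log q(z|x)-\sum_jp_j\log\nu_j^*(z|w_j).$$
Since $\sum_jp_j=1$, we have $\Psi(\nu)=\mathbb E_\nu\big[\sum_jp_j\log\nu_j(Z|W_j)-\log q(Z|X)\big]$. Therefore
$$\Psi(\nu)+\mathbb E_\nu\xi(X,Z)=\sum_jp_j\,\mathbb E\,\mathsf D\big(\nu_j(\cdot|W_j)\,\|\,\nu_j^*(\cdot|W_j)\big).\tag{20}$$
The right side is smooth, nonnegative and zero at $\nu^*$, so its gradient vanishes there. Hence the gradient of $\mathbb E_\nu\xi$ vanishes at $\nu^*$.

All densities in $\xi$ are Gaussian with means linear in $x$. Thus $\xi=z^{\mathsf T}\Gamma_1z+z^{\mathsf T}\Gamma_2x+c(u)$, where $\Gamma_1$ is symmetric and $c$ is a constant plus a quadratic form. It follows that
$$\mathbb E_\nu\xi=\operatorname{tr}\big(\Gamma_1(V+TT^{\mathsf T})\big)+\operatorname{tr}(T^{\mathsf T}\Gamma_2)+\mathbb E\,c(U).$$
The gradient in $V$ gives $\Gamma_1=0$, and the gradient in $T$ then gives $\Gamma_2=0$. So $\xi=c(u)$, which is (9) for the densities $\nu_j^*$. Evaluating (20) at $\nu^*$ gives $\mathbb E\,c(U)=-\Psi(\nu^*)$. This is (10) with $\Phi^*$ in place of $\delta$. We next show that $\delta=\Phi^*$.

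#### 5) Every channel $g$ has divergence at least $\Phi^*$

Fix $g$ with $\mathsf D(t_\parallel\|gq|I)<\infty$. Let $Z_0\sim q(\cdot|0)$ and $Y_0\sim g(\cdot|Z_0)$. For any density $\pi$ on Gríma's output space, $g\pi$ has density $\mathbb E[\pi(Z_0)/q(Z_0|0)\mid Y_0=y]$ with respect to the law of $Y_0$. With densities taken in this sense, (9) and the conditional Hölder inequality give
$$gq(y|x)\le e^{c(u)}\prod_j\big(g\nu_j^*(y|w_j)\big)^{p_j}.$$
Consequently,
$$\begin{aligned}
\mathsf D(t_\parallel\|gq|I)&\ge-\mathbb E\,c(U)+\sum_jp_j\,\mathbb E\,\mathsf D\big(t_\parallel(\cdot|X)\,\|\,g\nu_j^*(\cdot|W_j)\big)\\
&\ge-\mathbb E\,c(U)+\sum_jp_j\,\mathsf I(X;Y_\parallel|W_j)=\Phi^*.
\end{aligned}$$
The second inequality holds because $g\nu_j^*(\cdot|W_j)$ depends on $X$ only through $W_j$.

#### 6) A linear channel attains $\Phi^*$

Let $(L-I)_+$ be the positive part of $L-I$, and choose $T'$ with $T'^{\mathsf T}T'=J^{1/2}(L-I)_+J^{1/2}$. Supplement the output $Z$ of $\nu^*$ by $Z'=T'X+N'$, where $N'$ is independent standard Gaussian noise. Then
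$$J+T'^{\mathsf T}T'\succeq J_t,\qquad\mathsf I(X;Z'|Z)=\tfrac12\log\frac{\det(J+T'^{\mathsf T}T')}{\det J}=\tfrac12\sum_i|\log\lambda_i(L)|^+.$$

After its noise is whitened, $(Z,Z')$ has a gain matrix $\tilde T$ with $\tilde T^{\mathsf T}\tilde T\succeq A_\parallel^{\mathsf T}A_\parallel$. Hence $A_\parallel=R\tilde T$ for some $R$ of operator norm at most $1$. Whitening, multiplying by $R$ and adding noise of covariance $I-RR^{\mathsf T}$ converts the channel $X\to(Z,Z')$ into $t_\parallel$.

Define $g$ as follows. Given $z$, draw $Z'$ from its conditional law given $Z=z$ in the joint distribution just described, and apply the conversion to $(z,Z')$. This is a channel of the form $\mathcal N(Hz,\Omega)$. Data processing and the chain rule give
$$\mathsf D(t_\parallel\|gq|I)\le\mathsf D(\nu^*)+\mathsf I(X;Z'|Z)=\Phi^*.$$
Finiteness forces $HH^{\mathsf T}+\Omega\succ0$. Thus $\delta=\Phi^*$, which proves (b), (c) and the first claim of (a).

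#### 7) The convex program

Return to the original $A_\parallel,B,\Sigma$ and put $S=HH^{\mathsf T}+\Omega$. The formula for the divergence between Gaussians gives
$$\delta(\Sigma)=\min_{S\succ0,\ S\succeq HH^{\mathsf T}}\tfrac12\Big[\operatorname{tr}S^{-1}+\log\det S-d_\parallel+\operatorname{tr}\big(S^{-1}(A_\parallel-HB)\Sigma(A_\parallel-HB)^{\mathsf T}\big)\Big].\tag{21}$$
Substituting $P=S^{-1}$ and $Q=S^{-1}H$ gives (7). The constraint $P\succeq QQ^{\mathsf T}$ is convex, and $(P,\Xi)\mapsto\operatorname{tr}(\Xi^{\mathsf T}P^{-1}\Xi)$ is jointly convex on $P\succ0$. So the program is convex. Finally, (7) is a minimum of affine nondecreasing functions of $\Sigma$. ∎

### B. Proof of Theorem 4

Take $O$, $p_j$, $\nu_j$ and $c$ from Theorem 3(c). Put $R_j=\mathsf I(U_j;Y_\parallel|W_{j-1})$ and $\eta'=\eta/(d+1)$. Then $R_1+\dots+R_j=\mathsf I(W_j;Y_\parallel)$, and the total is $\mathsf C_\parallel$.

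For each layer $j$, draw a codebook $\mathcal C_j$ of $\max\{1,\lfloor e^{n(R_j-\eta')}\rfloor\}$ words in $\mathbb R^n$, with independent standard Gaussian entries. A choice of one word per layer is a sequence $u^n$ in $\mathbb R^d$. It is transmitted as $x_\ell=\Sigma^{1/2}Ou^{(\ell)}$, where $u^{(\ell)}$ is its $\ell$th letter. Call the choice *typical* if
$$\hat\Sigma(x^n)\in\mathcal O\quad\text{and}\quad n^{-1}\sum_\ell c(u^{(\ell)})\le\mathbb E\,c(U)+\eta.$$

Bob decodes the layers in order. Averaged over the codebooks, and with the earlier layers subtracted, layer $j$ sees a memoryless Gaussian channel of mutual information $R_j$. The random coding theorem and a union bound show that the average error tends to zero. The expected fraction of atypical choices tends to zero by the law of large numbers. Fix codebooks for which both quantities vanish. By Markov's inequality we can keep at least half of the choices, all typical, with maximal error $o(1)$. They form $\mathcal C$, whose size satisfies (11) for large $n$.

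By (9), every $x^n\in\mathcal C$ satisfies
$$q^n(z^n|x^n)\le e^{n(\mathbb E c(U)+\eta)}\prod_{j=0}^d\Big(\sum_{w^n\in\mathcal C_1\times\dots\times\mathcal C_j}\nu_j^n(z^n|w^n)\Big)^{p_j}.$$
The right side does not depend on $x^n$. The $j$th sum integrates to $|\mathcal C_1|\cdots|\mathcal C_j|\le e^{n\mathsf I(W_j;Y_\parallel)}$. Hölder's inequality, used here in the spirit of Arimoto's bound [21], and (10) give
$$\tfrac1n\log\Lambda(\mathcal C)\le\mathbb E\,c(U)+\eta+\sum_jp_j\mathsf I(W_j;Y_\parallel)=\mathsf C_\parallel-\delta+\eta.\qquad∎$$

### C. Converse for Theorem 5

The argument combines the product of the impersonation and substitution probabilities [1]–[3] with a change of channel as in [22]. Take a sequence of codes showing that $(r,\alpha,\kappa)$ is $\epsilon$-achievable for some $\epsilon<1$. Since $r>0$, we have $|\mathcal M|\to\infty$.

#### 1) Choice of $\Sigma$ and change of channel

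Without an attack, the measures $\Pr(M^*=M,\ \hat\Sigma(X^n)\in\cdot\,)$ on the compact set $\mathcal S$ have mass bounded away from zero for large $n$. Pass to a subsequence along which they converge weakly, and take $\Sigma$ in the support of the limit. All functions in (5) and (6) are evaluated at this $\Sigma$. Let $g$ be the channel of Theorem 3(a).

We compare $t$ with four Gaussian channels. In the last three, $Y_\perp$ is independent standard Gaussian noise.

| Channel $s$ | Output given $x$ | $\mathsf D_s:=\mathsf D(t\Vert s\vert\Sigma)$ |
|---|---|---|
| $s_0$ | $Y\sim\mathcal N(0,I+A\Sigma A^{\mathsf T})$ | $\mathsf C$ |
| $s_1$ | $Y_\parallel\sim t_\parallel(\cdot\vert x)$ | $\mathsf F$ |
| $s_2$ | $Y_\parallel\sim\mathcal N(0,I+A_\parallel\Sigma A_\parallel^{\mathsf T})$ | $\mathsf C_\parallel+\mathsf F$ |
| $s_3$ | $Y_\parallel\sim gq(\cdot\vert x)$ | $\delta+\mathsf F$ |

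Gríma can realize $s_1$ for a codeword of his choice by sending $G^\dagger Ax_\ell$. This obeys the power limit in the theorem. The other three channels are used only in the analysis.

Fix $\eta>0$. Let $\mathcal O$ be a relatively open neighborhood of $\Sigma$ in $\mathcal S$ on which all four affine functions $\mathsf D(t\|s|\cdot)$ are at most $\mathsf D_s+\eta$. By the choice of $\Sigma$, there is $\zeta>0$ such that, for large $n$ in the subsequence,
$$\Pr\big(M^*=M,\ \hat\Sigma(X^n)\in\mathcal O\big)\ge8\zeta.$$

Under $t^n(\cdot|x^n)$, the variable $\log(t^n/s^n)$ has mean $n\mathsf D(t\|s|\hat\Sigma(x^n))$. Its variance is $O(n+\|x^n\|^2)=O(n)$, uniformly over admissible words. By Chebyshev's inequality, for every test $\chi$ with values in $[0,1]$ and every $x^n$ with $\hat\Sigma(x^n)\in\mathcal O$,
$$\int\chi\,ds^n(\cdot|x^n)\ge e^{-n(\mathsf D_s+2\eta)}\Big(\int\chi\,dt^n(\cdot|x^n)-o(1)\Big),\tag{22}$$
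where $o(1)$ is uniform in $\chi$ and $x^n$.

#### 2) Impersonation

Let $a(k,y_\parallel^n)$ be the probability that Bob, holding $k$, accepts some message when he receives $y_\parallel^n$ and $Y_\perp^n$ is pure noise. Let $\bar a(y_\parallel^n)$ be its average over $k$.

Suppose Gríma draws his own message and key, encodes them, and uses $s_1$. Then $Y_\parallel^n$ has its no-attack law and is independent of $(M,K)$. The attack succeeds with probability $(1-1/|\mathcal M|)\,\mathbb E\,\bar a(Y_\parallel^n)$. Hence $\mathbb E\,\bar a(Y_\parallel^n)\le2\omega$. By Markov's inequality, the set
$$\mathcal B=\{y_\parallel^n:\bar a(y_\parallel^n)\le2\omega/\zeta\}$$
has probability at least $1-\zeta$ without an attack.

#### 3) Good keys and the first two bounds

Call $(m,k)$ *good* if $\Pr(M^*=M,\hat\Sigma(X^n)\in\mathcal O\mid m,k)\ge4\zeta$. Let $\mathcal G$ be the set of keys with at least two good messages. Define
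$$\mathcal E=\{M^*=M,\ \hat\Sigma(X^n)\in\mathcal O,\ K\in\mathcal G,\ Y_\parallel^n\in\mathcal B\}.$$
Pairs that are not good contribute at most $4\zeta$ to $\Pr(M^*=M,\hat\Sigma(X^n)\in\mathcal O)$. Good pairs with $k\notin\mathcal G$ contribute at most $1/|\mathcal M|\le\zeta$. Thus $\Pr(\mathcal E)\ge2\zeta$ without an attack, and $\mathcal G$ is nonempty.

Write $\Pr_s$ for probability when $t$ is replaced by $s$. Applying (22) for each $(m,k,x^n)$ and averaging gives, for large $n$,
$$\Pr\nolimits_s(\mathcal E)\ge\zeta e^{-n(\mathsf D_s+2\eta)}.\tag{23}$$
Under $s_0$ and $s_2$, Bob's observation is independent of $(M,K)$. Therefore
$$\Pr\nolimits_{s_0}(\mathcal E)\le\frac1{|\mathcal M|},\qquad\Pr\nolimits_{s_2}(\mathcal E)\le\frac{\mathbb E_{s_2}[\mathsf 1_{\mathcal B}\,\bar a]}{|\mathcal M|}\le\frac{2\omega}{\zeta|\mathcal M|}.$$
With (23), these give $r\le\mathsf C+2\eta$ and $r+\alpha\le\mathsf C_\parallel+\mathsf F+2\eta$.

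#### 4) Substitution

Let $p(k,z^n)$ be the joint density of $(K,Z^n)$, and put
$$\gamma=\int\max_{k\in\mathcal G}p(k,z^n)\,dz^n\ge\frac1{|\mathcal K|}.$$
Gríma guesses the most likely key in $\mathcal G$, and is right with probability $\gamma$. He picks one of two fixed good messages for that key at random. It differs from $M$ with conditional probability at least $\frac12$. He encodes it with the guessed key and uses $s_1$. If the key is right, (22) shows that Bob outputs this message with probability at least $2\zeta e^{-n(\mathsf F+2\eta)}$. Hence
$$\omega\ge\gamma\,\zeta\,e^{-n(\mathsf F+2\eta)}.\tag{24}$$
In particular, $\alpha-\kappa\le\mathsf F+2\eta$.

#### 5) The product bound

Realize $s_3$ by applying $g^n$ to $Z^n$. On $\mathcal E$ Bob accepts, so
$$\begin{aligned}
\Pr\nolimits_{s_3}(\mathcal E)&\le\int\!\!\int_{\mathcal B}\sum_{k\in\mathcal G}p(k,z^n)\,a(k,y_\parallel^n)\,g^n(dy_\parallel^n|z^n)\,dz^n\\
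&\le\int\max_{k\in\mathcal G}p(k,z^n)\int_{\mathcal B}|\mathcal K|\,\bar a(y_\parallel^n)\,g^n(dy_\parallel^n|z^n)\,dz^n\le\frac{2\gamma|\mathcal K|\omega}{\zeta}.
\end{aligned}\tag{25}$$
Combining (23), (24) and (25),
$$\omega^2\ge\frac{\zeta^3}{2|\mathcal K|}\,e^{-n(\delta+2\mathsf F+4\eta)}.$$
Thus $2\alpha-\kappa\le\delta+2\mathsf F+4\eta$. The matrix $\Sigma$ does not depend on $\eta$, so letting $\eta\to0$ proves (12). ∎

### D. Code Construction and Analysis for Theorem 5

By a diagonal argument, $\mathcal C_A^0$ is closed in $\{r>0\}$. The right sides of (12) are concave and nonnegative. So if a triple satisfies (12) at $\Sigma$, then $1-\theta$ times that triple satisfies it at $(1-\theta)\Sigma+\theta\Sigma_0$, for any interior point $\Sigma_0$ and $\theta\in(0,1)$. We may therefore assume that $\Sigma$ is interior and $r<\mathsf C$.

Fix a small $\eta>0$. Let $\mathcal O\subset\mathcal S$ be a neighborhood of $\Sigma$ on which the fingerprint exponent is at least $\mathsf F-\eta$. Throughout, Gríma may choose $Y_\parallel^n$ as any randomized function of $Z^n$.

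**Fingerprint test.** For a word with $\hat\Sigma(x^n)\in\mathcal O$, the vector $v=(A_\perp x_1,\dots,A_\perp x_n)$ has $\|v\|^2\ge2n(\mathsf F-\eta)$. If $\mathsf F>2\eta$, the word *passes* when
$$\langle Y_\perp^n,v\rangle/\|v\|\ge\sqrt{2n(\mathsf F-2\eta)}.$$
If $\mathsf F\le2\eta$, every word passes. Without an attack, the transmitted word passes with probability $1-o(1)$, uniformly. Under attack, the Gaussian tail bound shows that each fixed word passes with probability at most
$$e^{-n(\mathsf F-2\eta)},\tag{26}$$
even conditionally on Alice's variables, $Z^n$ and $Y_\parallel^n$.

Parts 1–3 treat $r<\mathsf C_\parallel$, and part 4 treats the remaining rates.

#### 1) Code construction

Take $2\eta<\mathsf C_\parallel-r$ and put
$$\beta=\min\{\kappa,\ (\kappa+\delta)/2,\ \mathsf C_\parallel-r-2\eta\}.$$
Let $|\mathcal M|=\lceil e^{nr}\rceil$ and $|\mathcal K|=\lceil e^{n\kappa}\rceil$, and let $\mathcal T$ be a set of $\lceil e^{n\beta}\rceil$ tags.

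**Codebook.** Take $\mathcal C$ from Theorem 4. Let $\mathcal P$ be a padding set of size $\lfloor|\mathcal C|/(|\mathcal M||\mathcal T|)\rfloor$, which is positive for large $n$. Put $\mathcal I=\mathcal M\times\mathcal P$ and $N=|\mathcal I||\mathcal T|\ge|\mathcal C|/2$. Label $N$ of the words as $x^n(i,\tau)$, for $(i,\tau)\in\mathcal I\times\mathcal T$.

**Tag table.** Draw $\tau_k(i)$ independently and uniformly from $\mathcal T$ for all $(k,i)$. The table is public.

**Encoder.** Alice appends uniform padding to $m$ to obtain $i$, and sends $x^n(i,\tau_k(i))$.

**Decoder.** Bob decodes a label $(i',\tau')$ from $Y_\parallel^n$ alone. He outputs the message in $i'$ if $\tau'=\tau_k(i')$ and $x^n(i',\tau')$ passes the fingerprint test. In every other case he outputs $!$.

#### 2) Message error analysis

The maximal error of $\mathcal C$ vanishes, and the transmitted word passes with probability $1-o(1)$. So $\varepsilon\to0$, uniformly over tag tables.

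#### 3) Type I error analysis

A forgery requires $i'\ne i$ and a correct tag. Write $q_{i,\tau}=q^n(z^n|x^n(i,\tau))$. By (26), $\omega\le e^{-n(\mathsf F-2\eta)}\omega_1$, where
$$\omega_1=\frac1{|\mathcal K||\mathcal I|}\int\max_{i',\tau'}\sum_k\mathsf 1\{\tau_k(i')=\tau'\}\sum_{i\ne i'}q_{i,\tau_k(i)}\;dz^n.\tag{27}$$

We use a standard estimate twice. If $S$ is a sum of independent variables in $[0,b]$ with $\mathbb ES\le\mu$, then $\mathbb E\,e^{S/b}\le e^{2\mu/b}$, because $e^x\le1+2x$ on $[0,1]$. Markov's and Jensen's inequalities then give
$$\Pr(S>2\mu+bs)\le e^{-s},\qquad\mathbb E\max_{l\le N}S_l\le2\mu+b\log N,\tag{28}$$
for any $N$ such sums, however they depend on one another.

Fix $z^n$ and put
$$b=\max_{i,\tau}q_{i,\tau},\qquad\mu=\frac1{|\mathcal T|}\sum_{i,\tau}q_{i,\tau},\qquad b'=2\mu+b\log(|\mathcal K|^2|\mathcal I|).$$
For each $k$, the sum $\sum_iq_{i,\tau_k(i)}$ has mean $\mu$. By (28), all these sums are at most $b'$, except on an event of probability at most $1/(|\mathcal K||\mathcal I|)$. The integrand in (27) never exceeds $|\mathcal K||\mathcal I|b$, so this event contributes at most $b$ to its expectation.

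Outside this event, the integrand equals
$$\max_{i',\tau'}\sum_k\mathsf 1\{\tau_k(i')=\tau'\}\min\Big\{b',\ \sum_{i\ne i'}q_{i,\tau_k(i)}\Big\}.$$
We bound the unconditional expectation of this expression. For fixed $(i',\tau')$, the terms are independent over $k$ and lie in $[0,b']$. Each has mean at most $\mu/|\mathcal T|$, because its two factors are independent. By (28), the maximum has expectation at most $2|\mathcal K|\mu/|\mathcal T|+b'\log N$.

Now integrate over $z^n$, using $\int\mu\,dz^n=|\mathcal I|$ and $\int b\,dz^n\le\Lambda(\mathcal C)$. This gives
$$\mathbb E\,\omega_1\le\frac2{|\mathcal T|}+\frac{2\log N}{|\mathcal K|}+\Big(1+\log N\cdot\log(|\mathcal K|^2|\mathcal I|)\Big)\frac{\Lambda(\mathcal C)\,|\mathcal T|}{|\mathcal K|\,N}.$$
The logarithms are $O(n)$. By (11), the last fraction is at most $4e^{-n(\kappa+\delta-\beta-2\eta)}$. Since $\beta\le\kappa$ and $2\beta\le\kappa+\delta$, some table has $\omega_1\le O(n^2)\,e^{-n(\beta-2\eta)}$. The resulting exponent is at least $\mathsf F+\beta-4\eta$. As $\eta\to0$, this tends to the largest $\alpha$ allowed by (12).

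#### 4) Rates with $\mathsf C_\parallel\le r<\mathsf C$

Here no key is needed. Draw $2\lceil e^{nr}\rceil$ words with independent $\mathcal N(0,\Sigma)$ letters. Let $p_\parallel$ be the density of $\mathcal N(0,I+A_\parallel\Sigma A_\parallel^{\mathsf T})$. From $Y_\parallel^n$ alone, Bob forms the list
$$\mathcal L=\Big\{m:\ \log\frac{t_\parallel^n(Y_\parallel^n|x^n(m))}{p_\parallel^n(Y_\parallel^n)}\ge n(\mathsf C_\parallel-\eta)\Big\}.$$
He decodes $m'$ by maximum likelihood from all of $Y^n$. He accepts it if $m'\in\mathcal L$, $|\mathcal L|\le e^{n(r-\mathsf C_\parallel+2\eta)}$, $\hat\Sigma(x^n(m'))\in\mathcal O$, and $x^n(m')$ passes the fingerprint test.

Consider the average over codebooks without an attack. Decoding is correct with probability $1-o(1)$, since $r<\mathsf C$. By the law of large numbers, the transmitted word is in $\mathcal L$ and has covariance in $\mathcal O$ with probability $1-o(1)$. Each other word is in $\mathcal L$ with probability at most $e^{-n(\mathsf C_\parallel-\eta)}$, because its likelihood ratio has mean one. By Markov's inequality and $r\ge\mathsf C_\parallel$, the list meets its size bound with probability $1-o(1)$.

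Fix a codebook with vanishing average error and keep its better half. Leave the decoder unchanged, except that deleted indices produce $!$. The kept words have vanishing error. In particular their covariances lie in $\mathcal O$, since other words are never accepted.

Under attack, each value of $Y_\parallel^n$ leaves at most $e^{n(r-\mathsf C_\parallel+2\eta)}$ words that Bob could accept. By (26) and the union bound,
$$\omega\le e^{-n(\mathsf C_\parallel+\mathsf F-r-4\eta)}.$$
Letting $\eta\to0$ meets the second bound in (12) and completes the proof of Theorem 5. ∎
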